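\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\all}{\mathrm{all}}

\begin{document}

\title{Inferring gene networks with feedback from their stationary points:\\ An exact precision--recall analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Static expression profiles are stationary points of the very network that one wants to infer. Sharp analyses of this inference problem usually consider a single gene with independent inputs, which leaves out feedback. We treat the whole network. It has $N$ randomly wired genes with bounded numbers of regulators, and all genes obey noisy threshold equations simultaneously. When the equations have several solutions, an arbitrary and unknown rule selects the observed one. For $M=c\log N$ profiles and any positive noise level, we determine the optimal precision--recall curve as $N\to\infty$. A polynomial-time algorithm finds an explicit class of links with precision tending to one. No algorithm finds a positive fraction of the other links, even with $N^{1+o(1)}$ guesses. Above a sharp threshold, almost the entire network is recovered with directions and signs. This threshold equals the one for isolated genes, so feedback costs no data to leading order. We also obtain the exact performance of relevance networks, which need strictly more data to find all links.
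\end{abstract}

\section{Introduction}

Transcription factors are gene products, so the regulators of a gene are regulated in turn. Following these dependencies upstream, one runs into feedback loops. A static expression profile is a state in which all the dependencies hold at once. The aim of network inference is to read off, from a small number of such states, which gene regulates which, and with what sign.

Relevance networks \cite{BK} and ARACNe \cite{Aracne} approach this task through pair correlations. Braunstein, Pagnani, Weigt and Zecchina \cite{BPWZ} compared them with a message-passing method which fits the joint action of several regulators. Their replica calculation predicts that the collective method has the better precision--recall curve. They pose the problem for stationary points of a network, but analyse one output gene with independent random inputs. They also let the number of regulators grow in proportion to $N$, while noting that finite connectivity is the scaling which first suggests itself.

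The one-gene problem at finite connectivity is well understood. Logarithmically many random input--output pairs suffice \cite{AMK}, and the sharp constant is given by conditional mutual informations \cite{Mal,AS,SC}. Less is known about simultaneous equations. Algorithms for Markov random fields \cite{Bresler,KM} need samples from a Gibbs measure and return an undirected graph. For threshold games, Honorio and Ortiz \cite{HO} and Ghoshal and Honorio \cite{GH} recover the set of equilibria, which in their model does not determine the network. Sample bounds of logarithmic order have recently been obtained for cyclic causal models under fixed structural bounds \cite{OHP}. Snapshots of a running stochastic dynamics \cite{DNB} are a different kind of data.

Passing from one gene to a network raises four difficulties.
\begin{itemize}
\item[{\it (i)}] The equations may have no solution or many. They do not specify the distribution of the data, a problem familiar from econometrics \cite{Tamer}.
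\item[{\it (ii)}] Candidate regulators are correlated. A target of a gene can predict it better than its own regulators do.
\item[{\it (iii)}] At low noise the usual weak-coupling criteria for the decay of correlations fail.
\item[{\it (iv)}] An algorithm examines polynomially many candidate sets for each gene. Feedback might create a spurious dependence in one of them, so a statement about typical sets is not enough.
\end{itemize}

In this paper we overcome these difficulties for the noisy threshold rule of \cite{BPWZ}, imposed on every gene of a sparse random network. We find which links can be inferred from $c\log N$ stationary points, whatever mechanism selects those points. To our knowledge, no sharp sample threshold has been published for this problem. The main step is to show that, for almost every gene, the neighbourhood of the gene behaves like a Bayesian network on a tree and is nearly independent of \emph{every} small set of distant genes. All arguments are rigorous.

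Section~\ref{sec:problem} defines the problem and Sec.~\ref{sec:alg} the algorithms. Section~\ref{sec:results} introduces the data generator and states the results, which are proved in Sec.~\ref{sec:proofs}. We end with the limits of the analysis.

\section{The network inference problem}
\label{sec:problem}

The state of the network is $x\in\{\pm1\}^N$. The coupling $J_{ij}$ is positive if $j$ activates $i$, negative if $j$ represses $i$, and zero otherwise. An experimental condition is a vector $\eta$ of independent centred Gaussian variables of fixed variance $\gamma>0$. A \emph{stationary point} is a solution of
\begin{equation}
\label{eq:fp}
x_i=\operatorname{sign}\Big(\sum_jJ_{ij}x_j+\eta_i\Big),\qquad i=1,\dots,N .
\end{equation}
We observe $M=\lceil c\log N\rceil$ profiles $x^1,\dots,x^M$, from independent and unobserved conditions. Logarithms are natural. For a predicted set of gene pairs, the \emph{recall} is the fraction of links which it contains. The \emph{precision} is the fraction of its pairs which are links.

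Each gene has one of finitely many \emph{types} $\alpha$. A gene of type $\alpha$ has $K_\alpha$ input \emph{slots}, where $2\le K_\alpha\le K$, with strengths $a_{\alpha,k}>0$. The case of \cite{BPWZ} has strengths $1$ and $2$.

The answer will be expressed through a single isolated gene. Let $X$ be uniform on $\{\pm1\}^{K_\alpha}$ and let $Y=\operatorname{sign}(\sum_ka_{\alpha,k}X_k+\eta)$. With $\Phi$ the normal distribution function, write
\[
g_\alpha(X)=\E[Y\mid X]=2\Phi\Big(\gamma^{-1/2}\sum_ka_{\alpha,k}X_k\Big)-1=\sum_S\hat g_\alpha(S)\prod_{k\in S}X_k .
\]
Put $\lambda=\max_{\alpha,X}|g_\alpha(X)|<1$. Since $g_\alpha$ is odd and strictly increasing in each input,
\begin{equation}
\label{eq:fourier}
\hat g_\alpha(\emptyset)=0,\qquad \sum_S\hat g_\alpha(S)^2\le\lambda^2,\qquad 0<\rho_{\alpha,k}:=\hat g_\alpha(\{k\})\le\lambda .
\end{equation}
For a set $R$ of slots, let
\[
\varphi_\alpha(R)=I(Y;X_R)
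\]
be the mutual information. We write ``all'' for the full set of slots. For one slot, $\varphi_\alpha(\{k\})=d(\rho_{\alpha,k})>0$, where
\[
d(\rho)=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho).
\]
For $k\notin R$ the increment
\begin{equation}
\label{eq:super}
\varphi_\alpha(R\cup\{k\})-\varphi_\alpha(R)=\log2-H(X_k\mid Y,X_R)
\end{equation}
is non-decreasing in $R$. Thus $\varphi_\alpha$ is supermodular, which expresses the collective effect of the regulators.

Naming a regulator costs $\log N$ nats. Balancing this cost against the information in the data suggests the definition
\begin{equation}
\label{eq:R}
R_\alpha(c)=\operatorname*{arg\,max}_R\ \big\{c\,\varphi_\alpha(R)-|R|\big\}.
\end{equation}
By supermodularity, the maximisers are closed under union and intersection. Two nested sets tie at only one value of $c$. Hence all the maximisers \eqref{eq:R} are unique except at finitely many $c$, and we call the other values $c>0$ \emph{regular}. For regular $c$, $R=R_\alpha(c)$ and non-empty $S$,
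\begin{equation}
\label{eq:margins}
\begin{aligned}
\varphi_\alpha(R)-\varphi_\alpha(R\setminus S)&>|S|/c&&\text{if }S\subseteq R,\\
\varphi_\alpha(R\cup S)-\varphi_\alpha(R)&<|S|/c&&\text{if }S\cap R=\emptyset .
\end{aligned}
\end{equation}
A link into a gene of type $\alpha$ is called \emph{visible} if its slot lies in $R_\alpha(c)$. Every link is visible precisely when
\begin{equation}
\label{eq:cstar}
c>c^*:=\max_\alpha\ \max_{S\ne\emptyset}\ \frac{|S|}{\varphi_\alpha(\all)-\varphi_\alpha(\all\setminus S)} .
\end{equation}
The inner maximum is the known threshold for one gene with independent inputs \cite{Mal,AS,SC}.

\section{Inference algorithms}
\label{sec:alg}

\subsection{Relevance networks}

Let $\hat C_{ij}=M^{-1}\sum_\mu x_i^\mu x_j^\mu$. A relevance network ranks the pairs by $|\hat C_{ij}|$ and cuts the ranking at some point. No means are subtracted, because our model is symmetric under $x\to-x$.

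\subsection{Collective screening}

The second algorithm uses the bound $K$ and a small tolerance $\tau>0$. Let $\hat I$ denote mutual information in the empirical distribution of the profiles. For each gene $i$ we perform three steps.
\begin{enumerate}
\item \emph{Screening.} Accept a non-empty set $T$ of at most $K$ other genes if
\begin{align}
&\hat I(x_S\,;\,x_i,x_{T\setminus S})\ge |S|/c+\tau\quad\text{for all non-empty }S\subseteq T,\label{eq:A}\\
&|\hat C_{ij}|\ge\tau\ \text{ for all }j\in T,\qquad |\hat C_{jk}|\le\tau^3\ \text{ for all distinct }j,k\in T.\label{eq:B}
\end{align}
Let $L_i^0$ be the union of the accepted sets.
\item \emph{Pruning.} Let $L_i$ consist of those $j\in L_i^0$ for which no $k\in L_i^0\setminus\{j\}$ satisfies
$|\hat C_{ij}|<\min(|\hat C_{ik}|,|\hat C_{kj}|)$.
Predict a link of sign $\operatorname{sign}\hat C_{ij}$ between $i$ and each $j\in L_i$.
\item \emph{Orientation.} Mark $j\in L_i$ as a regulator of $i$ if it belongs to an accepted set with at least two elements.
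\end{enumerate}
The total running time is $O(N^{K+1}M)$.

Each step has a classical origin. Test \eqref{eq:A} is an empirical version of threshold decoding \cite{SC,CK}. The pruning rule is that of ARACNe \cite{Aracne}. Orienting links through the independence of regulators goes back to Rebane and Pearl \cite{RP}. What needs proof is that these steps remain valid, and are optimal, in the presence of feedback.

\section{Results for artificial data}
\label{sec:results}

\subsection{The data generator}

The genes are generated independently. Gene $i$ has type $\alpha(i)=\alpha$ with probability $\omega_\alpha>0$. Its slots $(i,k)$ are filled with distinct regulators $j(i,k)\neq i$, chosen uniformly. The couplings are $J_{i,j(i,k)}=\sigma_{ik}a_{\alpha(i),k}$, with independent uniform signs $\sigma_{ik}$. From now on $J$ denotes the whole network: types, wiring and signs. As there are no unregulated genes, every gene lies on a feedback loop or downstream of one.

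The probability that a given $x$ solves \eqref{eq:fp} is
\[
w(x)=\prod_ip_i(x),\qquad p_i(x)=\Phi\Big(\gamma^{-1/2}x_i\sum_jJ_{ij}x_j\Big)\ge\frac{1-\lambda}2 .
\]
Because of feedback, $w$ is not a probability distribution. We assume that, given $J$, the profiles are independent with some law $P=P_J$. We call the sampling \emph{admissible} if there is a deterministic sequence $\kappa_N\to0$ such that, with high probability (w.h.p.) over $J$,
\begin{equation}
\label{eq:adm}
P(x)\le e^{\kappa_NN}w(x)\qquad\text{for all }x .
\end{equation}
This covers every way of choosing among the stationary points.

\begin{proposition}
\label{prop:sampling}
The following procedures are w.h.p.\ well defined, and are admissible. In both, the choice of $x$ may be random and may depend arbitrarily on $J$ and $\eta$.
\begin{itemize}
\item[(a)] Draw $\eta$ until \eqref{eq:fp} has a solution, and choose any solution $x$.
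\item[(b)] Draw $\eta$ until some $x$ violates at most $N^{2/3}$ of the equations, and choose any such $x$. Here the first draw succeeds w.h.p.
\end{itemize}
\end{proposition}

\subsection{The optimal precision--recall curve}

In the three theorems below, $\gamma>0$ is arbitrary, the sampling is admissible, $c$ is regular and $N\to\infty$. ``All but $o(N)$'' means that the number of exceptions divided by $N$ tends to zero in probability.

\begin{theorem}
\label{thm:alg}
Let $\tau$ be sufficiently small in terms of $c$, $\gamma$ and the types. For all but $o(N)$ genes $i$, collective screening gives the following result.
\begin{itemize}
\item[(a)] Every $j\in L_i$ is linked to $i$, with the predicted sign.
\item[(b)] $L_i$ contains all visible regulators of $i$.
\item[(c)] Every marked gene is a regulator of $i$. If $i$ has at least two visible regulators, all of them are marked.
\end{itemize}
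In particular, for $c>c^*$ the regulators of all but $o(N)$ genes are recovered exactly, with their signs.
\end{theorem}

\begin{theorem}
\label{thm:converse}
Consider any procedure which outputs at most $N^{1+o(1)}$ pairs of genes. It may know the ensemble and the selection rule, and may use unlimited time. The expected number of links in its output which are not visible is $o(N)$.
\end{theorem}

The optimal curve is therefore a rectangle, with corner at recall
\[
RC^*(c)=\frac{\sum_\alpha\omega_\alpha|R_\alpha(c)|}{\sum_\alpha\omega_\alpha K_\alpha}.
\]
To reach any smaller recall, discard the lists $L_i$ longer than a large constant. This loses an arbitrarily small fraction of the links. The exceptional genes then contribute only $o(N)$ pairs, so the precision tends to one. At any recall above $RC^*(c)$, the precision of every method tends to zero.

\begin{theorem}
\label{thm:pair}
Consider the links in slot $k$ of the genes of type $\alpha$.
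\begin{itemize}
\item[(a)] If $c\,d(\rho_{\alpha,k})>1$, all but $o(N)$ of them are found by screening restricted to $|T|=1$, with small $\tau$, followed by pruning. Statement (a) of Theorem~\ref{thm:alg} still holds.
\item[(b)] If $c\,d(\rho_{\alpha,k})<1$, there is $\zeta>0$ such that all but $o(N)$ of them are ranked below at least $N^{1+\zeta}$ pairs in the relevance network.
\end{itemize}
\end{theorem}

\subsection{Homogeneous and heterogeneous couplings}

Relevance networks reach full recall at $c_{\rm pair}=\max_{\alpha,k}1/d(\rho_{\alpha,k})$, and always
\[
c^*<c_{\rm pair}.
\]
Indeed, \eqref{eq:super} gives $\varphi_\alpha(\all)-\varphi_\alpha(\all\setminus S)\ge\sum_{k\in S}d(\rho_{\alpha,k})$. Equality would make some $X_k$ independent of the other inputs given $Y$. But given $Y=1$ and the field $u$ of the other inputs, the odds of $X_k$ are $\Phi((u+a_{\alpha,k})/\sqrt\gamma)/\Phi((u-a_{\alpha,k})/\sqrt\gamma)$. This ratio strictly decreases in $u$, since $\Phi$ is strictly log-concave.

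If all strengths of a type are equal, $\varphi_\alpha(R)$ is a convex function of $|R|$. Then $R_\alpha(c)$ jumps from the empty set to the full set at $c=K_\alpha/\varphi_\alpha(\all)$. This is a network counterpart of the discontinuous transition seen in \cite{BPWZ}. Unequal strengths can give a staircase. The table shows the limits of the critical values of $c$ as $\gamma\to0$.

\begin{center}
\begin{tabular}{llcc}
\hline
strengths & links & optimal & relevance network\\
\hline
$(1,1,1)$ & all three & $3/\log2\approx4.33$ & $1/d(1/2)\approx7.64$\\
$(2,1,1)$ & strong & $1/d(3/4)\approx3.16$ & $1/d(3/4)\approx3.16$\\
$(2,1,1)$ & weak & $2/(\frac34\log2-d(3/4))\approx9.83$ & $1/d(1/4)\approx31.7$\\
\hline
\end{tabular}
\end{center}

The thresholds of the one-gene problem carry over to the network, but its cost function does not. Suppose both types in the table occur and $\gamma$ is large. A positive fraction of the genes have type $(1,1,1)$ and are the strong regulator of some target. By Proposition~\ref{prop:local} below, such a gene typically has correlation about $\frac32\sqrt{2/(\pi\gamma)}$ with the signed majority of its regulators. Its correlation with that target is about $2\sqrt{2/(\pi\gamma)}$ in absolute value. The single reversed link thus makes fewer prediction errors than the true coupling vector, and it is sparser. The Gibbs weight of \cite{BPWZ} prefers it at every positive inverse temperature and diluting field. Test \eqref{eq:B} prevents such reversals.

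\section{A statistical analysis of the stationary points and the algorithms}
\label{sec:proofs}

Distances and connectivity refer to the network with directions ignored. Two opposite links count as a cycle. Let $V_r(i)$ be the ball of radius $r$ around $i$. We use two standard properties of sparse random graphs. For every fixed $r$, all but $o(N)$ balls $V_r(i)$ span trees, and w.h.p.
\begin{equation}
\label{eq:balls}
\sum_i|V_r(i)|^2\le C_rN .
\end{equation}
So at most $C_rN/L^2$ balls have more than $L$ genes. By Cauchy--Schwarz, the $r$-neighbourhood of any set $U$ has at most $\sqrt{C_rN|U|}$ genes.

A \emph{block} is a connected set $B$ of genes. Its set of \emph{inputs} $\partial B$ consists of the genes outside $B$ which regulate a gene of $B$. We write $A_r(B)$ for $B$ together with all genes having a directed path of length at most $r$ into $B$.

\subsection{Counting stationary points}

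On an acyclic network, the product of the conditional distributions of the genes sums to one. Our first lemma gives an approximate upper bound of this kind on a random network, uniformly over all rules. The moment computation extends the first- and second-moment formulae for fixed points in \cite{ST,MTBD}. Entropy inequalities derived by counting on random graphs appear in \cite{BS}.

\begin{lemma}
\label{lem:count}
Fix $s$. W.h.p.\ the wiring has the following property. For every partition of the genes into blocks of size at most $s$, and all conditional distributions $q_B$,
\begin{equation}
\label{eq:norm}
\sum_x\prod_Bq_B(x_B\mid x_{\partial B})\le e^{CN/\log N},
\end{equation}
where $C=C(K,s)$. Consequently, every distribution $Q$ on $\{\pm1\}^N$ satisfies
\begin{equation}
\label{eq:entropy}
H_Q(x)\le\sum_BH_Q(x_B\mid x_{\partial B})+CN/\log N .
\end{equation}
\end{lemma}

\begin{proof}
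Fix the types. We may fill the slots independently and uniformly from all $N$ genes, since our ensemble is this one conditioned on an event of probability bounded below.

Fix a set $F$ of slots and condition on their regulators. These links divide the genes into connected components, which we suppose have size at most $s$. For each component $B$, fix a map $f_B$ from the values read by its slots outside $F$ to $\{\pm1\}^B$. Let $\mathcal Z$ count the states $x$ in which every $x_B$ equals the value of $f_B$.

Describe $n$ states by the columns $\xi_j=(x_j^1,\dots,x_j^n)$, and let $\nu$ be the empirical distribution of the $N$ columns. For fixed $\xi$, the slots outside $F$ read independent columns of law $\nu$. So the probability that all $n$ states are counted is $\prod_BQ_B^\nu(\xi_B)$. Here $Q_B^\nu$ is the output law of $f_B$ on such columns, and it depends on $\xi$ only through $\nu$. For fixed $\nu$ this product sums to one over all $\xi$. There are at most $(N+1)^{2^n}$ possible $\nu$, whence
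\begin{equation}
\label{eq:moment}
\E\,\mathcal Z^n\le(N+1)^{2^n}.
\end{equation}

For $n=\lfloor\frac12\log_2N\rfloor$, Markov's inequality gives
\[
\Prob(\mathcal Z\ge e^{tN/n})\le e^{-tN}(N+1)^{\sqrt N}.
\]
There are at most $2^{KN}$ sets $F$. For each $F$ and each outcome of the conditioning, there are at most $2^{2^{Ks}N}$ systems of maps. For a large constant $t$, therefore, w.h.p.\ $\mathcal Z\le e^{tN/n}$ for all these choices.

Every partition into blocks arises in this way, with $F$ the links inside the blocks. This proves \eqref{eq:norm} for deterministic $q_B$. Any conditional distribution is a mixture of deterministic ones, so \eqref{eq:norm} holds in general. For \eqref{eq:entropy}, take $q_B=Q(x_B\mid x_{\partial B})$ and use that the relative entropy of $Q$ with respect to the normalised product is non-negative.
\end{proof}

If a block $B$ spans a tree, then $p_B=\prod_{i\in B}p_i$ is a conditional distribution of $x_B$ given $x_{\partial B}$. Hence
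\[
\Delta_B(Q)=\E_Q\log\frac{Q(x_B\mid x_{\partial B})}{p_B(x)}\ge0 .
\]
Take disjoint blocks of bounded size which span trees, and complete them to a partition by single genes. Then
\begin{equation}
\label{eq:identity}
\E_Q\log\frac Qw=\sum_B\Delta_B(Q)+\Big[\sum_BH_Q(x_B\mid x_{\partial B})-H_Q(x)\Big].
\end{equation}
By \eqref{eq:entropy}, uniformly in $Q$ and in the blocks,
\begin{equation}
\label{eq:div}
\sum_B\Delta_B(Q)\le\E_Q\log\frac Qw+o(N).
\end{equation}
The same holds with any other positive conditional distributions on this wiring in place of the $p_i$.

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
We combine a weak second-moment bound with concentration, as in \cite{Frieze}. Let $\mathcal Z$ count the solutions of \eqref{eq:fp}. Averaged over signs and noise, a fixed $x$ satisfies each equation independently with probability $1/2$. So $\E\mathcal Z=1$. By \eqref{eq:moment} with $F=\emptyset$, we have $\E\mathcal Z^2=O(N^4)$. Thus $\Prob(\mathcal Z\ge1)\ge N^{-5}$ for large $N$.

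Let $v$ be the least number of equations violated by any state. Changing the type, regulators, signs and noise of one gene changes $v$ by at most one. McDiarmid's inequality \cite{McD} bounds each of $\Prob(v\le\E v-t)$ and $\Prob(v\ge\E v+t)$ by $e^{-2t^2/N}$. The first bound gives $\E v=O(\sqrt{N\log N})$. The second then gives $v\le N^{2/3}$ w.h.p. So, w.h.p.\ over $J$, the first draw in (b) succeeds with probability $1-o(1)$.

Given $J$, the probability that $x$ violates at most $h=\lfloor N^{2/3}\rfloor$ equations is at most
\[
\binom Nh\Big(\frac2{1-\lambda}\Big)^hw(x)=e^{o(N)}w(x).
\]
This proves (b). Summing over $x$ also gives $\E_\eta\mathcal Z=\sum_xw(x)\ge e^{-o(N)}$. By Lemma~\ref{lem:count}, $\mathcal Z\le e^{o(N)}$ for every $\eta$. Hence $\Prob_\eta(\mathcal Z\ge1)\ge e^{-o(N)}$. In procedure (a) we have $P(x)\le w(x)/\Prob_\eta(\mathcal Z\ge1)$, which proves \eqref{eq:adm}.
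\end{proof}

\subsection{Correlations on a tree}

Let $D$ be a block such that $D\cup\partial D$ spans a tree. Its \emph{tree law} is $\pi_D=2^{-|\partial D|}p_D$. Under this law the inputs are independent and uniform, and each gene of $D$ is generated from its regulators.

Count each gene among its own ancestors. Sets of genes with disjoint ancestors are then independent. By induction and \eqref{eq:fourier}, every gene is unbiased. The inputs of a block $D'\subseteq D$ have disjoint sets of ancestors, all outside $D'$. So the marginal of $\pi_D$ on $D'\cup\partial D'$ is $\pi_{D'}$.

A \emph{collider} on a path is a gene at which both adjacent links of the path point inwards.

\begin{lemma}
\label{lem:tree}
(a) Under a tree law, $C_{uv}=\E x_ux_v$ vanishes if the path from $u$ to $v$ has a collider. Otherwise it is the product of $\sigma_{ik}\rho_{\alpha(i),k}$ over the links $(i,k)$ of the path.

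(b) Let $r\ge1$ and $B=A_r(D)$, and suppose that $B\cup\partial B$ spans a tree. Under $\pi_B$,
\[
I(x_D;x_{\partial B})\le K|D|\lambda^{2r}.
\]
\end{lemma}

\begin{proof}
(a) If there is a collider, $u$ and $v$ have no common ancestor. Otherwise one of the two end links points towards its end, say $j\to v$ in slot $k$. The conditional mean of $x_v$, given all genes on the side of $j$, is $\sigma_{vk}\rho_{\alpha(v),k}x_j$. Induction on the length of the path gives the claim.

(b) Let $m_v=\E[x_v\mid x_{\partial B}]$. For $v\in B$, this is the multilinear polynomial $g_{\alpha(v)}$ evaluated at the signed means $m_j$ of the regulators of $v$. Those means are independent and centred. By \eqref{eq:fourier}, $\E m_v^2\le\lambda^2\max_j\E m_j^2$. Hence $\E m_v^2\le\lambda^{2r}$ for $v\in\partial D$.

The upstream trees of the different $v\in\partial D$ are independent, and $x_D$ depends on $x_{\partial B}$ only through $x_{\partial D}$. Since $d(m)\le m^2$,
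\[
I(x_D;x_{\partial B})\le\sum_{v\in\partial D}\E\,d(m_v)\le K|D|\lambda^{2r}.\qedhere
\]
\end{proof}

\subsection{Characterising the local distribution}

\begin{proposition}
\label{prop:local}
Fix $\ell\ge0$ and $\delta>0$, and put $D_i=V_\ell(i)$. For all but $o(N)$ genes $i$, the marginal of $P$ on $D_i\cup\partial D_i$ is within total variation distance $\delta$ of $\pi_{D_i}$.
\end{proposition}

\begin{proof}
Fix typical types and wiring, leaving the signs random. We consider only genes for which $V_{\ell+1}(i)$ spans a tree. Given $r$ and $L$, call $i$ \emph{tame} if $V_{\ell+r+1}(i)$ spans a tree and $|V_{2(\ell+r)}(i)|\le L$. For large $L$, an arbitrarily small fraction of the genes is not tame.

By greedy colouring, the tame genes split into $L$ classes within which the blocks $B_i=A_r(D_i)$ are disjoint. Applying \eqref{eq:div} to each class gives
\begin{equation}
\label{eq:tame}
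\sum_{i\text{ tame}}\Delta_{B_i}(Q)\le L\,\E_Q\log\frac Qw+o(N).
\end{equation}
Take $r=0$ and $Q=P$. By \eqref{eq:adm}, the right-hand side is at most $o(N)$. So for all but $o(N)$ genes, the conditional law of $x_{D_i}$ given $x_{\partial D_i}$ is on average arbitrarily close to $p_{D_i}$. It remains to show that $x_{\partial D_i}$ is nearly uniform.

Let $x,x'$ be independent samples from $P$, and let $z=xx'$ be their coordinatewise product. Let $f_i(z)$ be the average of $\prod_{v\in S}z_v$ over the non-empty sets $S\subseteq\partial D_i$. Then $\E f_i(z)$ is the average of the squared Fourier coefficients $(\E_P\prod_{v\in S}x_v)^2$. In view of \eqref{eq:balls}, it suffices to prove
\begin{equation}
\label{eq:goal}
\E\sum_if_i(z)=o(N).
\end{equation}

We use a local form of the two-replica recursion of \cite{DP}. Averaging over the signs, gene by gene, gives
\begin{equation}
\label{eq:double}
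\E_\sigma\sum_xw(x)w(xz)=\tilde w(z):=\prod_i\frac{1+z_i\tilde g_i(z)}2,\qquad
\tilde g_i(z)=\sum_S\hat g_{\alpha(i)}(S)^2\prod_{k\in S}z_{j(i,k)} .
\end{equation}
This is another network on the same wiring. By \eqref{eq:fourier}, its rules satisfy
\[
|\tilde g_i(m)|\le\lambda^2\max_k|m_{j(i,k)}|\qquad\text{for }m\in[-1,1]^N .
\]
They contract however small the noise is. For tame $i$, generate the block $B_i$ by these rules from \emph{any} fixed inputs. The variables $z_v$, $v\in\partial D_i$, are then independent, with means at most $\lambda^{2r}$ in absolute value. So the mean of $f_i$ is at most $\lambda^{2r}$.

Given $0<\varepsilon<1$, choose $r$ with $\lambda^{2r}\le\varepsilon/4$. Then choose $L$ so that at most $\varepsilon N/4$ genes are not tame. The set $\mathcal E=\{z:\sum_if_i(z)\ge\varepsilon N\}$ does not depend on the signs. Let $Q$ be $\tilde w$ restricted to $\mathcal E$ and normalised, and define $\Delta$ with respect to the new rules. By the inequalities of Pinsker and Cauchy--Schwarz,
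\[
\varepsilon N\le\E_Q\sum_if_i\le\frac{\varepsilon N}2+\Big(2N\sum_{i\text{ tame}}\Delta_{B_i}(Q)\Big)^{1/2}.
\]
Since $\E_Q\log(Q/\tilde w)=-\log\tilde w(\mathcal E)$, inequality \eqref{eq:tame} for $\tilde w$ yields
\[
\tilde w(\mathcal E)\le e^{-\varepsilon^2N/(8L)+o(N)} .
\]

By \eqref{eq:double} and Markov's inequality, w.h.p.\ over the signs the pairs with $xx'\in\mathcal E$ have exponentially small total weight $w(x)w(x')$. By \eqref{eq:adm}, their probability under $P\otimes P$ tends to zero. Hence the left-hand side of \eqref{eq:goal} is at most $\varepsilon N+o(N)$, and $\varepsilon$ was arbitrary.
\end{proof}

\subsection{Independence of distant genes}

We now deal with difficulty {\it (iv)}. In the next statement the set $T$ may be chosen with full knowledge of $J$ and $P$. It may also contain genes for which Proposition~\ref{prop:local} fails. Entropies refer to $P$.

\begin{proposition}
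\label{prop:far}
For every $\delta>0$ there is an $s$ such that all but $o(N)$ genes $i$ have the following property. Every set $T$ of at most $K$ other genes has a partition $T=T_{\rm near}\cup T_{\rm far}$ with
\[
T_{\rm near}\subseteq V_s(i),\qquad I(x_i,x_{T_{\rm near}}\,;\,x_{T_{\rm far}})\le\delta .
\]
\end{proposition}

\begin{proof}
\emph{A lower bound on joint entropies.} Let $B_1,B_2,\dots$ be disjoint blocks of bounded size which span trees. Let $D_a\subseteq B_a$ and $Z=(x_{D_a})_a$. Complete the blocks to a partition by single genes. Apply \eqref{eq:entropy} to $P$ conditioned on each value of $Z$, and average:
\begin{align*}
H(x\mid Z)&\le\sum_BH(x_B\mid x_{\partial B},Z)+o(N)\\
&\le\sum_BH(x_B\mid x_{\partial B})-\sum_aH(x_{D_a}\mid x_{\partial B_a})+o(N).
\end{align*}
By \eqref{eq:identity} and \eqref{eq:adm}, the first sum in the last line is at most $H(x)+o(N)$. Since $H(Z)=H(x)-H(x\mid Z)$,
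\begin{equation}
\label{eq:indep}
H(Z)\ge\sum_a\big[H(x_{D_a})-I(x_{D_a};x_{\partial B_a})\big]-o(N).
\end{equation}

\emph{Clusters.} Choose $r\ge1$ so large that $s=2Kr+1$ satisfies $Ks\lambda^{2r}\le\delta/4$. Given $i$ and $T$, start with the single genes of $T\cup\{i\}$. While two of the current sets are within distance $2r$, merge them together with a shortest connecting path.

The result is a family of at most $K+1$ blocks, which we call \emph{clusters}. Their total size is at most $K+1+K(2r-1)=s$, and their enlargements $A_r(D)$ are disjoint. Let $D_i^0$ be the cluster containing $i$, and let $O_i$ be the union of the others. Take $T_{\rm near}=T\cap D_i^0$.

Suppose that, for a fixed $\varepsilon>0$, a family of $\varepsilon N$ genes violates the statement. For each member $i$ fix a violating $T$, so that
\begin{equation}
\label{eq:bad}
I(x_{D_i^0};x_{O_i})>\delta .
\end{equation}
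By Proposition~\ref{prop:local}, Lemma~\ref{lem:tree}(b) and continuity of mutual information, there is a set $U_0$ of $o(N)$ genes with the following property. If a block $D$ of size at most $s$ is not contained in $U_0$, then $A_r(D)$ spans a tree and
\begin{equation}
\label{eq:forget}
I(x_D;x_{\partial A_r(D)})\le K|D|\lambda^{2r}+\frac\delta{4(K+1)} .
\end{equation}

\emph{Removing overlaps.} Clusters of different members may overlap heavily. We extract a disjoint subfamily, in the manner of the sunflower lemma \cite{ER}. Start with $U=U_0$, and call a cluster \emph{active} if it is not contained in $U$.

At stage $t=1,\dots,K+1$, consider the members $i$ for which $D_i^0$ is active. Choose a maximal subfamily in which the enlargements of all active clusters are disjoint. If it has at least $\theta_tN$ members, stop; the constants $\theta_t>0$ are specified below. Otherwise add to $U$ all genes within distance $s+2r$ of these enlargements. By \eqref{eq:balls}, this adds at most $C\sqrt{\theta_t}N$ genes, where $C$ depends only on $r$ and the ensemble.

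An enlargement has diameter at most $s+2r$. By maximality, every member under consideration therefore loses an active cluster in such a stage. If none of the $K+1$ stages stops, all $\varepsilon N$ members end up in $U$.

Choose $\theta_{K+1},\theta_K,\dots,\theta_1$, in this order, so small that
\[
C\sum_{u\le K+1}\sqrt{\theta_u}\le\frac\varepsilon2,\qquad C\sum_{u<t}\sqrt{\theta_u}\le\frac{\delta\theta_t}8\quad\text{for every }t .
\]
The first condition keeps $|U|<\varepsilon N$, so the process stops at some stage $t$. We obtain $m\ge\theta_tN$ members whose active enlargements are disjoint. The second condition gives $|U|\le\delta m/4$ for large $N$.

\emph{The contradiction.} Let $Z$ consist of the states of the active clusters of these $m$ members. Let $\Sigma$ be the sum of the entropies of these clusters. By \eqref{eq:indep} and \eqref{eq:forget},
\[
H(Z)\ge\Sigma-\delta m/2-o(N).
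\]
For an upper bound, reveal $x_U$ first. Then, member by member, reveal the active clusters, with $D_i^0$ last. At that moment all of $x_{O_i}$ is known, since inactive clusters lie in $U$. The chain rule and \eqref{eq:bad} give
\[
H(Z)\le|U|\log2+\Sigma-\delta m\le\Sigma-3\delta m/4 .
\]
The two bounds are incompatible, because $m$ is proportional to $N$.
\end{proof}

\subsection{The algorithmic performance}

\subsubsection{Collective screening: proof of Theorem~\ref{thm:alg}}

Take $\tau<1/8$ such that $2\tau$ is smaller than every $\rho_{\alpha,k}$ and than every gap in \eqref{eq:margins}.

\emph{Distant genes are rejected.} For a joint law $Q$ of two groups of binary variables, at most $K+1$ in total, let $I(Q)$ be the mutual information between the groups. If $Q_0$ is a product law of the two groups, then $D_{\rm KL}(Q\|Q_0)\ge I(Q)$. Relative entropy is jointly lower semicontinuous, and $I$ is continuous. By compactness there is $\delta>0$ such that, for $h=1,\dots,K$,
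\[
I(Q_0)\le\delta,\quad I(Q)\ge h/c+\tau\quad\Longrightarrow\quad D_{\rm KL}(Q\|Q_0)\ge h/c+\tau/2 .
\]
Take $s$ from Proposition~\ref{prop:far} for this $\delta$. Let $i$ have the property stated there, with $|V_s(i)|\le\log N$.

An empirical law $Q$ of $M$ samples from $Q_0$ has probability at most $e^{-MD_{\rm KL}(Q\|Q_0)}$ \cite{CK}. So a set with $|T_{\rm far}|=h\ge1$ passes \eqref{eq:A} for $S=T_{\rm far}$ with probability at most
\[
(M+1)^{2^{K+1}}e^{-M(h/c+\tau/2)}\le N^{-h-c\tau/2+o(1)} .
\]
There are at most $N^h(1+\log N)^K$ such sets. With probability $1-o(1)$, uniformly in $i$, every accepted set therefore lies in $V_s(i)$.

Now apply Proposition~\ref{prop:local} with $\ell=s$, and Hoeffding's inequality. For all but $o(N)$ genes $i$, the empirical laws of all sets of at most $K+1$ genes in $V_s(i)$ are within any prescribed constant distance of the tree law. All strict inequalities below hold with margins independent of $N$, so we may compute in the tree law. In particular, an accepted set has $|C_{ij}|\ge\tau/2$ and $|C_{jk}|\le2\tau^3$.

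\emph{Accepted sets.} Deleting $i$ cuts the tree into \emph{branches}, one for each regulator and each target of $i$. The branches of the regulators are independent. By \eqref{eq:margins}, the visible regulators form an accepted set whenever there are any.

We claim that an accepted $T$ with $|T|\ge2$ lies in the branches of visible regulators. Suppose first that $j\in T$ lies in the branch of a target. As $C_{ij}\ne0$, the path from $i$ to $j$ is directed away from $i$. Let $k$ be another element of $T$. The path from $i$ to $k$ has no collider. Hence the path from $j$ to $k$ has none, and it uses only links of these two paths. Lemma~\ref{lem:tree}(a) gives
\[
|C_{jk}|\ge|C_{ij}|\,|C_{ik}|\ge\tau^2/4>2\tau^3,
\]
which is impossible. So $T$ lies in the branches of regulators.

Identify the regulators with their slots, and put $\alpha=\alpha(i)$ and $R=R_\alpha(c)$. Let $S$ be the set of regulators outside $R$ whose branches meet $T$. Let $T'$ be the part of $T$ in those branches. If $S\ne\emptyset$, independence of the branches, data processing and \eqref{eq:margins} give
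\[
I(x_{T'};x_i,x_{T\setminus T'})\le I(x_S;x_i\mid x_R)=\varphi_\alpha(R\cup S)-\varphi_\alpha(R)<|T'|/c .
\]
This contradicts \eqref{eq:A}, and proves the claim.

\emph{Pruning.} Let $j\in L_i^0$ be adjacent to $i$, and let $k\in L_i^0\setminus\{j\}$. One of the paths from $k$ to $i$ and from $k$ to $j$ extends the link between $i$ and $j$. So $\min(|C_{ik}|,|C_{kj}|)\le\lambda|C_{ij}|$, and $j$ survives. Its predicted sign is correct by Lemma~\ref{lem:tree}(a).

Now let $j\in L_i^0$ be non-adjacent to $i$, and let $k$ be the neighbour of $i$ on the path to $j$. Then
\[
|C_{ij}|=|C_{ik}|\,|C_{kj}|\le\lambda\min(|C_{ik}|,|C_{kj}|).
\]
So $j$ is removed provided $k\in L_i^0$. If $\{j\}$ was accepted, then $\{k\}$ is accepted too, since it has larger absolute correlation and larger mutual information with $i$. Otherwise $k$ is a visible regulator by the claim, and again $k\in L_i^0$.

This proves (a) and (b). A marked gene is adjacent to $i$ and lies in the branch of a regulator, so it is that regulator. Together with the acceptance of the visible regulators, this proves (c). \qed

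\subsubsection{The limit for all algorithms: proof of Theorem~\ref{thm:converse}}

The argument is an area theorem, of the kind used in coding theory \cite{MMU} and in sparse regression \cite{RXZ}. Once a link is known, further profiles carry less new information. If extra links were known too early, the total information would fall short of what Theorem~\ref{thm:alg} shows that the data contain.

In this subsection entropies include the randomness of $J$. Let $\mathcal S$ denote all types and signs. For a random set $W$ of slots, let $J_W$ denote $W$ together with the regulators in these slots. Let $W_i$ be the part of $W$ at gene $i$. If a profile $x$ is conditionally independent of $W$ given $J$, then
\begin{equation}
\label{eq:gain}
H(x\mid\mathcal S,J_W)-H(x\mid J)\le\E\sum_i\big[\varphi_{\alpha(i)}(\all)-\varphi_{\alpha(i)}(W_i)\big]+o(N).
\end{equation}

To see this, let $q_i$ be $p_i$ averaged uniformly over the inputs outside $W_i$. The function $\prod_iq_i$ is determined by $(\mathcal S,J_W)$, and its sum over $x$ is at most $e^{o(N)}$ by Lemma~\ref{lem:count}. Thus
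\[
H(x\mid\mathcal S,J_W)\le-\E\sum_i\log q_i(x)+o(N).
\]
By \eqref{eq:adm}, also $H(x\mid J)\ge-\E\sum_i\log p_i(x)-o(N)$. Evaluating both sums by Proposition~\ref{prop:local} with $\ell=0$ gives \eqref{eq:gain}. Atypical networks contribute $o(N)$, since all these quantities are $O(N)$.

Put $\bar K=\sum_\alpha\omega_\alpha K_\alpha$ and
\[
u(t)=\sum_\alpha\omega_\alpha\big[\varphi_\alpha(\all)-\varphi_\alpha(R_\alpha(t))\big],\qquad R_\alpha(0)=\emptyset .
\]
This step function is the derivative of
\[
\sum_\alpha\omega_\alpha\min_R\big\{|R|+t[\varphi_\alpha(\all)-\varphi_\alpha(R)]\big\},
\]
which vanishes at $t=0$ and equals $\bar K$ for $t>c^*$. Therefore
\begin{equation}
\label{eq:area}
\int_0^\infty u(t)\,dt=\bar K .
\end{equation}

We may take the given procedure to be deterministic. Let $\Lambda$ be its output. Let $b_N$ be the expected fraction of genes with an incoming link which is in $\Lambda$ and is not visible. Choose $\varepsilon>0$ so that $[c,c+\varepsilon]$ contains only regular values; all $R_\alpha$ are constant there. Take a grid $0=t_0<t_1<\dots<t_n$ containing $c$ and $c+\varepsilon$, with $t_n>c^*$ and all positive grid points regular. Put $M_a=\lceil t_a\log N\rceil$, extend the data to $M_n$ profiles, and let $X_a$ denote the first $M_a$ of them.

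For $a\ge1$, let $\Lambda_a$ be the pairs found by collective screening on $X_a$, omitting lists longer than $\log N$. Add $\Lambda$ to it when $t_a\ge c$, and put $\Lambda_0=\emptyset$. Let $W^a$ be the set of slots whose link lies in $\Lambda_a$. By Theorem~\ref{thm:alg}, $W_i^a\supseteq R_{\alpha(i)}(t_a)$ for all but $o(N)$ genes.

Given $X_a$, we can describe $J_{W^a}$ by naming at most $KN$ of the $N^{1+o(1)}$ pairs in $\Lambda_a$, with their directions and slots. Hence
\begin{equation}
\label{eq:cheap}
H(J_{W^a}\mid X_a)=o(N\log N).
\end{equation}
The set $W^n$ misses only $o(N)$ slots in expectation, so $H(J\mid\mathcal S,X_n)=o(N\log N)$. Since $H(J\mid\mathcal S)=\bar KN\log N-O(N)$, we obtain
\begin{equation}
\label{eq:total}
I(J;X_n\mid\mathcal S)=(\bar K+o(1))N\log N .
\end{equation}

On the other hand, with $x$ a fresh profile, the chain rule and \eqref{eq:cheap} give
\[
I(J;X_n\mid\mathcal S)\le\sum_{a<n}(M_{a+1}-M_a)\big[H(x\mid\mathcal S,J_{W^a})-H(x\mid J)\big]+o(N\log N).
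\]
By \eqref{eq:gain}, the bracket is at most $Nu(t_a)+o(N)$. By \eqref{eq:super}, an extra known slot raises $\varphi_\alpha$ by at least $\beta=\min_{\alpha,k}d(\rho_{\alpha,k})>0$. So for $c\le t_a<c+\varepsilon$ the bound improves by $\beta b_NN$. Comparison with \eqref{eq:total} yields
\[
\varepsilon\beta\limsup_Nb_N\le\sum_{a<n}(t_{a+1}-t_a)u(t_a)-\bar K .
\]
By \eqref{eq:area}, the right-hand side tends to zero as the grid is refined. Hence $b_N\to0$. \qed

\subsubsection{Pair correlations: proof of Theorem~\ref{thm:pair}}

For (a), take $\tau$ so small that also $d(\rho_{\alpha,k})>1/c+2\tau$. The regulator in slot $k$ is then accepted on its own. The proof of Theorem~\ref{thm:alg} applies, since the pruning of a gene accepted on its own used only genes accepted on their own.

For (b), write $\rho=\rho_{\alpha,k}$, choose $t\in(\rho,1)$ with $c\,d(t)<1$, and fix a small $\varepsilon>0$. By Propositions~\ref{prop:local} and~\ref{prop:far}, there are an $s$ and a set $G$ of $N-o(N)$ genes with two properties. Each $i\in G$ has $|V_s(i)|\le\log N$. Any three genes of $G$ at mutual distances above $s$ have a joint law within a factor $e^{\pm\varepsilon}$ of the uniform one.

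For $i\in G$, choose greedily $n\ge N/(2\log N)$ genes of $G$ at distance above $s$ from each other and from $i$. Let $Y$ count those genes $j$ among them with $\hat C_{ij}\ge t$. For uniform independent profiles these events would be pairwise independent, each of probability $q=N^{-c\,d(t)+o(1)}$. Note that $nq\to\infty$. Therefore
\[
\E Y\ge e^{-\varepsilon M}nq,\qquad \E Y^2\le2e^{\varepsilon M}(nq)^2 .
\]
By the Paley--Zygmund inequality, the event $\{Y\ge\E Y/2\}$ has probability at least $e^{-3\varepsilon M}/8$.

Consider the least number of profiles which must be replaced to reach this event. It changes by at most one when one profile changes. McDiarmid's inequality, used as in Proposition~\ref{prop:sampling}, shows that it is at most $2\sqrt\varepsilon M$ with probability $1-o(1)$. Such a replacement changes each correlation by at most $4\sqrt\varepsilon$.

So all but $o(N)$ genes $i$ have at least $N^{1-c\,d(t)-c\varepsilon-o(1)}$ partners $j$ with $\hat C_{ij}\ge t-4\sqrt\varepsilon$. For small $\varepsilon$ the exponent is positive and $t-4\sqrt\varepsilon>\rho$. By Proposition~\ref{prop:local}, all but $o(N)$ of the links in question have $|\hat C|<t-4\sqrt\varepsilon$. \qed

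\section{Conclusion and outlook}

We have determined what $c\log N$ stationary points reveal about a sparse random threshold network. The sets $R_\alpha(c)$ separate the links which can be found in polynomial time from those which cannot be found at all. Neither feedback nor the selection among stationary points moves this boundary. The advantage of collective inference, predicted in \cite{BPWZ} for a single gene, holds for the whole network. Feedback does affect the choice of algorithm, because good predictors of a gene need not be its regulators.

The results are asymptotic, and they leave $o(N)$ genes undecided. We have not analysed belief propagation, and we do not know whether the optimal curve can be reached in a time whose exponent is independent of $K$. When a gene has only one visible regulator, the algorithm finds the link but does not orient it.

Several extensions would bring the model closer to biology. Our proofs use positive noise, zero thresholds and random signs. An excess of activators can produce several macroscopic states, resembling cell types, which would make distant genes dependent. Errors in measuring the profiles pose a further problem. There the rest of the network helps to correct each measurement, so one should no longer expect the answer to be given by a single gene.

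\end{document}
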